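# Large Covariance Matrix Estimation for Highly Correlated Gaussian Variables via Optimal Transport

Claude

*Autonomous unpublished manuscript*

***Abstract*—Groups of highly correlated variables make a covariance matrix nearly singular. Standard guarantees then lose powers of the condition number $\kappa$ when the error is measured in Kullback–Leibler (KL) loss. We prove a general theorem that removes this difficulty for zero-mean Gaussian data in dimension $d$. For every density estimator, there is a covariance estimator that uses $4+\lceil\log_2(d^2/\varepsilon)\rceil$ more samples and whose KL risk, at every positive definite covariance matrix, is at most $1+\varepsilon$ times that of the density estimator, plus $\varepsilon$. No structure, eigenvalue bound or signal strength is assumed. This yields an oracle inequality for any countable list of candidate matrices. We apply it to matrices with condition number at most $\kappa$ that equal a diagonal noise matrix plus a positive semi-definite matrix with at most $s$ nonzero entries and rank at most $r$. When $rs\ge d^2$, $\kappa\ge d^2$ and $C\log d\le n\le r/C$, their minimax KL risk from $n$ samples has order $\min\{d,s/n,\sqrt{rs/n}\}\log\kappa$. The proof rests on a contraction inequality derived by optimal transport. The results are statistical, and we do not claim a polynomial-time algorithm.**

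***Index Terms*—Covariance matrix estimation, joint sparse and low-rank, condition number, oracle inequality, optimal transport.**

## I. Introduction

A covariance matrix with more variables than samples can be estimated well only if it has structure. Variables that form highly correlated groups supply two structures at once, sparsity and approximate low rank. Convex estimators that promote both were studied in [1], [2]. Zou and Zhao [3] added a nonconvex penalty and a spectral constraint $\alpha\mathbf I\preceq\mathbf\Sigma\preceq\beta\mathbf I$. Assuming bounded eigenvalues and a minimum signal strength, they obtained the Frobenius rate $\sqrt{s/n}$, where $s$ counts the nonzero entries.

This theory leaves out the feature that motivates the model. High correlation makes $\kappa=\beta/\alpha$ large, and the rate does not involve the rank. Moreover, the Frobenius norm barely registers the small eigenvalues, on which likelihoods and discriminant rules depend. The KL loss does register them, but the usual conversion from a Frobenius bound to a KL bound costs a factor $\kappa^2$. Eigenvalue bounds are also assumed in the minimax theory for Bregman losses [4] and in the oracle inequality for block diagonal selection [5].

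Two general methods avoid powers of $\kappa$, but neither provides a covariance matrix with small KL loss. Bayes mixtures attain a KL risk of order (log model size)$/n$ [6]–[8], but they output a non-Gaussian density. Such densities can outperform plug-in estimates [9], [10]. Penalized likelihood outputs a member of the model, but its general guarantees are in Hellinger or Rényi divergence [11], [12]. If a variance is understated by a large factor $\lambda$, these divergences charge at most order $\log\lambda$, whereas the KL loss charges order $\lambda$. Total variation bounds such as [13] need no conditioning, but require more samples than parameters.

In this paper, we show that for Gaussian data a covariance estimator can match any density estimator, at the price of logarithmically many additional samples. Every KL upper bound for density estimation in a zero-mean Gaussian model therefore becomes a bound for covariance estimation. We deduce an oracle inequality without eigenvalue conditions, and rates that are logarithmic in $\kappa$ for sparse, graphical and group models. For ill-conditioned sparse and low-rank matrices, with fewer samples than the rank, we also prove a matching lower bound. It shows that the two structures together can help when neither helps alone.

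The main step adapts the transport arguments of Cordero-Erausquin [14] and Serre [15]. We apply them to the posterior mean of the covariance matrix, which is a Stein kernel in the sense of [16]. To our knowledge, the resulting contraction inequality for the Bayes risk and its consequences are new.

## II. Problem Formulation

We observe independent vectors $\mathbf x_1,\dots,\mathbf x_n\sim\mathcal N(\mathbf 0,\mathbf\Sigma^*)$ in $\mathbb R^d$. For $0\le\alpha<\beta\le\infty$, let

$$\mathcal E=\{\mathbf\Sigma\succ\mathbf 0\mid \alpha\mathbf I\preceq\mathbf\Sigma\preceq\beta\mathbf I\}.$$

The choice $\alpha=0$, $\beta=\infty$ gives all positive definite matrices. Write $\phi_{\mathbf\Sigma}$ for the density of $\mathcal N(\mathbf 0,\mathbf\Sigma)$. The loss of an estimate $\mathbf\Gamma$ is

$$\ell(\mathbf\Sigma,\mathbf\Gamma)=\mathrm{KL}(\phi_{\mathbf\Sigma}\,\|\,\phi_{\mathbf\Gamma})=\tfrac12\left[\operatorname{tr}(\mathbf\Gamma^{-1}\mathbf\Sigma)-\log\det(\mathbf\Gamma^{-1}\mathbf\Sigma)-d\right].\tag{1}$$

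This is the expected excess negative log-likelihood on a new observation. Since $\lambda-1-\log\lambda\ge\max\{0,\lambda/2-1\}$, we have $\mathbf\Sigma\preceq(2+4\ell(\mathbf\Sigma,\mathbf\Gamma))\mathbf\Gamma$. The loss thus limits how far the variance of any linear combination can be understated.

A *covariance estimator* maps the data measurably to a positive definite matrix. A *density estimator* maps the data measurably to an arbitrary probability density $\widehat p$ on $\mathbb R^d$. Its risk is

$$\delta(\mathbf\Sigma)=\mathbb E_{\mathbf\Sigma}\,\mathrm{KL}(\phi_{\mathbf\Sigma}\,\|\,\widehat p).$$

We ask whether one covariance estimator can match $\delta$ at every $\mathbf\Sigma\in\mathcal E$. Throughout, $\lesssim$ and $\asymp$ hide absolute constants only.

## III. Optimization Algorithm

### A. Likelihood-Weighted Averages

Consider first a finite model $\{\mathbf\Sigma_1,\dots,\mathbf\Sigma_M\}\subset\mathcal E$. For a probability vector $\mathbf w$, define

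$$\widehat{\mathbf\Sigma}_{\mathbf w}=\frac{\sum_j w_j\prod_{t=1}^n\phi_{\mathbf\Sigma_j}(\mathbf x_t)\,\mathbf\Sigma_j}{\sum_j w_j\prod_{t=1}^n\phi_{\mathbf\Sigma_j}(\mathbf x_t)}.\tag{2}$$

This is the posterior mean under the prior $\mathbf w$. It belongs to $\mathcal E$, although usually not to the model. Let $R_j(\mathbf w)=\mathbb E_{\mathbf\Sigma_j}\ell(\mathbf\Sigma_j,\widehat{\mathbf\Sigma}_{\mathbf w})$.

### B. Choosing the Weights

Given finite target risks $f_1,\dots,f_M$, we follow Wald's least favorable prior principle [17] and maximize

$$g(\mathbf w)=\sum_j w_j\left(R_j(\mathbf w)-f_j\right).\tag{3}$$

The posterior mean minimizes the average risk. Hence $g$ is a minimum of linear functions and is concave.

> **Algorithm 1: Least Favorable Averaging.**
> **Input:** the model, the targets $f_j$, and the data.
> 1. Find a maximizer $\mathbf w^*$ of (3) over the probability simplex.
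> 2. Compute $\widehat{\mathbf\Sigma}_{\mathbf w^*}$ from (2).
>
> **Output:** $\widehat{\mathbf\Sigma}_{\mathbf w^*}$.

For an infinite model, we obtain an estimator from these finite solutions by a compactness argument, given in Appendix D. That step proves existence only.

## IV. Main Theory

We state the assumptions first, followed by the general results and their applications. All proofs are in the Appendix.

### A. Assumptions

**Assumption 1.** *The observations are independent with law $\mathcal N(\mathbf 0,\mathbf\Sigma^*)$, where $\mathbf\Sigma^*\in\mathcal E$.*

Assumption 1 is in force throughout. The next one is used only in the applications.

**Assumption 2.** *The bounds $0<\alpha<\beta<\infty$ are known, and $\mathbf\Sigma^*=\mathbf L+\mathbf D$, where $\mathbf L\succeq\mathbf 0$ and $\mathbf D\succeq\alpha\mathbf I$ is diagonal. We set $\kappa=\beta/\alpha$.*

Every matrix in $\mathcal E$ has such a decomposition with $\mathbf D=\alpha\mathbf I$. For $r\le d$, let $\mathcal C(s,r)\subset\mathcal E$ consist of the matrices having a decomposition in which $\mathbf L$ has at most $s$ nonzero entries and rank at most $r$.

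We consider $rs\ge d^2$. This holds automatically if $\mathbf L$ has a positive diagonal, because its correlation matrix $\mathbf C$ satisfies $d^2=(\operatorname{tr}\mathbf C)^2\le r\|\mathbf C\|_F^2\le rs$.

### B. Statistical Analysis

Draw $\mathbf\Sigma$ from a finitely supported prior on $\mathcal E$, and then draw the observations from $\mathcal N(\mathbf 0,\mathbf\Sigma)$. Let $\rho_t$ be the smallest average risk of a covariance estimator based on $t$ samples. Let $\iota_t$ be the same quantity for density estimators, so that $\iota_t\le\rho_t$.

**Theorem 3.** *For every finitely supported prior and every $t\ge0$,*

$$\rho_{t+1}\le\underbrace{\iota_t}_{\text{density risk}}+\underbrace{\tfrac12(\rho_t-\iota_t)}_{\text{contraction}}.$$

One more sample at least halves the cost of requiring a Gaussian answer, whatever the dimension and the prior. Iterating this inequality leads to our main result.

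**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $h=4+\lceil\log_2(d^2/\varepsilon)\rceil$. Let $\delta$ be the risk of any density estimator based on $m\ge0$ samples. There is a covariance estimator $\widehat{\mathbf\Sigma}$, based on $m+h$ samples and with values in $\mathcal E$, such that*

$$\mathbb E\,\ell(\mathbf\Sigma^*,\widehat{\mathbf\Sigma})\le(1+\varepsilon)\,\delta(\mathbf\Sigma^*)+\varepsilon\qquad\text{for every }\mathbf\Sigma^*\in\mathcal E.$$

*In particular, this holds when $\mathcal E$ is the set of all positive definite matrices.*

The comparison holds at each $\mathbf\Sigma^*$ separately, so it transfers adaptive guarantees as well as minimax bounds. Applying it to a Bayes mixture gives an oracle inequality.

**Corollary 5.** *Let $\{\mathbf\Gamma_j\}$ be a finite or countable list of positive definite matrices, with weights $\pi_j>0$ satisfying $\sum_j\pi_j\le1$. For $\varepsilon$ and $h$ as in Theorem 4 and $n\ge h$, there is a covariance estimator such that, for every $\mathbf\Sigma^*\in\mathcal E$,*

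$$\mathbb E\,\ell(\mathbf\Sigma^*,\widehat{\mathbf\Sigma})\le(1+\varepsilon)\inf_j\left\{\ell(\mathbf\Sigma^*,\mathbf\Gamma_j)+\frac{\log(1/\pi_j)}{n-h+1}\right\}+\varepsilon.$$

The true matrix need not be on the list, and no eigenvalue bound is required. In the applications, $\kappa$ enters only through the construction of the list.

**Corollary 6.** *Suppose that Assumption 2 holds and $n\ge10+2\log_2(d^2n)$. There is one covariance estimator, depending only on $n,d,\alpha,\beta$, whose risk $\mathcal R=\mathbb E\,\ell(\mathbf\Sigma^*,\widehat{\mathbf\Sigma})$ satisfies all of the following.*

*(a) If $\mathbf\Sigma^*$ or its inverse has at most $s$ nonzero entries, then*

$$\mathcal R\lesssim\frac sn\log(dn\kappa).$$

*(b) If $\mathbf L$ is block diagonal after an unknown permutation, with blocks of sizes $d_b$ and ranks $r_b$, then*

$$\mathcal R\lesssim\frac{d+\sum_b d_br_b}{n}\log(dn\kappa).$$

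*(c) If $\mathbf\Sigma^*\in\mathcal C(s,r)$ and $rs\ge d^2$, then*

$$\mathcal R\lesssim\min\left\{d,\frac sn,\sqrt{\frac{rs}n}\right\}\log(dn\kappa).$$

For the rank-one groups simulated in [3], with diagonal noise added, part (b) has $d$ in the numerator in place of $s=\sum_bd_b^2$. No minimum signal strength is needed. The next result shows when part (c) is sharp, including its dependence on $\kappa$.

**Theorem 7.** *Suppose that $0<\alpha<\beta<\infty$, $d\ge256$, $\kappa\ge d^2$, $rs\ge d^2$, $n\ge1$ and $16(n+1)\le r\le d$. Then every covariance estimator satisfies*

$$\sup_{\mathbf\Sigma^*\in\mathcal C(s,r)}\mathbb E\,\ell(\mathbf\Sigma^*,\widehat{\mathbf\Sigma})\ge\frac1{384}\min\left\{d,\frac sn,\sqrt{\frac{rs}n}\right\}\log\kappa.$$

*If also $n\ge10+2\log_2(d^2n)$, this is the minimax risk up to an absolute constant.*

## V. Examples

*The joint gain from sparsity and low rank.* Take $r=d^{1/2}$ and $s=d^{3/2}$, under all the conditions of Theorem 7. With sparsity alone or low rank alone, the minimax risk has order $d\log\kappa$. The constant estimate $\beta\mathbf I$ already achieves this. With both structures, the minimax risk has order $d\log\kappa/\sqrt n$.

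*The estimator may have to leave the model.* For $\kappa>1$, consider $\mathbf\Sigma_{\mathbf v}=\mathbf I-(1-1/\kappa)\mathbf v\mathbf v^\top$ with $\mathbf v$ uniform on the unit sphere, and let $n\le d-2$. Direct calculation gives

$$\ell(\mathbf\Sigma_{\mathbf v},\mathbf\Sigma_{\mathbf u})=\frac{(\kappa-1)^2}{2\kappa}\left(1-\langle\mathbf u,\mathbf v\rangle^2\right).$$

Each observation is an isotropic Gaussian vector in $\mathbf v^\perp$ plus independent isotropic noise. Even if both parts are revealed, $\mathbf v$ remains uniform on the unit sphere of a subspace of dimension at least two. Any estimator with values in the model therefore has average risk at least $(\kappa-1)^2/(4\kappa)$. The estimate $\mathbf I$ has risk at most $\frac12\log\kappa$. Thus Theorem 4 cannot be obtained by maximizing a penalized likelihood over the model or by projecting onto it.

*Some additional samples are necessary.* Let $d=1$, and let the variance be $1$ or $\kappa$ with equal probability. With no data, the equal mixture has risk at most $\log2$ at both values. After one observation, the posterior mean is always at least $\sqrt\kappa/2$. Hence $\rho_1\ge\frac14(\log(\sqrt\kappa/2)-1)$, which is unbounded in $\kappa$. Theorem 4 therefore fails with $h\le1$.

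## VI. Conclusions

For zero-mean Gaussian data under KL loss, covariance estimation is as easy as unrestricted density estimation, up to an error $\varepsilon$ and $O(\log(2d/\varepsilon))$ additional samples. In the structured models considered here, high correlation consequently costs only a logarithm of the condition number. In the regime of Theorem 7, this cost is unavoidable.

We do not know whether the number of additional samples can be made independent of $d$. Efficient computation is also open, and [18] gives evidence of computational barriers in nearly singular sparse Gaussian models.

## Appendix

We collect two standard lemmas, prove three technical ones, and then prove the results of Section IV. Differential entropy is denoted by $\mathrm{Ent}$ and mutual information by $I(\cdot\,;\cdot)$.

### A. Auxiliary Lemmas

**Lemma 8** (Brenier, McCann; see [19, Theorems 2.12 and 4.8]). *Let $p$ be a positive probability density on $\mathbb R^d$ with finite second moments. There is a convex function $\psi:\mathbb R^d\to\mathbb R$ whose gradient $T$ pushes $p$ forward to $\phi_{\mathbf I}$. The distributional Hessian of $\psi$ is a measure with positive semi-definite values. The density $\mathbf H$ of its absolutely continuous part satisfies*

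$$p(\mathbf x)=\phi_{\mathbf I}(T(\mathbf x))\det\mathbf H(\mathbf x)\quad\text{for almost every }\mathbf x.$$

**Lemma 9.** *Let $\mathbf\Sigma$ have a finitely supported prior.*

*(a) Among positive definite matrices measurable with respect to a σ-field $\mathcal F$, the average loss is minimized by $\overline{\mathbf\Sigma}=\mathbb E[\mathbf\Sigma\mid\mathcal F]$. The minimum is $\frac12\mathbb E[\log\det\overline{\mathbf\Sigma}-\log\det\mathbf\Sigma]$.*

*(b) We have $\iota_t=I(\mathbf\Sigma;\mathbf x_{t+1}\mid\mathbf x_1,\dots,\mathbf x_t)$ and $\iota_{t+1}\le\iota_t$.*

*Proof:* For an $\mathcal F$-measurable $\mathbf\Gamma$, formula (1) gives

$$\mathbb E[\ell(\mathbf\Sigma,\mathbf\Gamma)\mid\mathcal F]=\ell(\overline{\mathbf\Sigma},\mathbf\Gamma)+\tfrac12\mathbb E[\log\det\overline{\mathbf\Sigma}-\log\det\mathbf\Sigma\mid\mathcal F].$$

This proves (a). Similarly, the average risk of a density estimator equals the stated mutual information plus the expected KL divergence from the posterior predictive density to the estimate. Therefore

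$$\iota_t=\mathrm{Ent}(\mathbf x_{t+1}\mid\mathbf x_1,\dots,\mathbf x_t)-\mathrm{Ent}(\mathbf x_1\mid\mathbf\Sigma).$$

This is nonincreasing because the observations are exchangeable and conditioning reduces entropy. ∎

### B. Technical Lemmas

The first lemma starts the contraction from a value that does not involve the condition number.

**Lemma 10.** *For every finitely supported prior and every $m\ge0$,*

$$\rho_{m+3}\le\frac d2\left(\log(3d)+3\iota_m\right).$$

*Proof:* First consider three observations $\mathbf X=(\mathbf x_1,\mathbf x_2,\mathbf x_3)$. Let $p_j$ be their joint density under $\mathbf\Sigma_j$, let $w_j$ be the prior weights, and put $q=\sum_jw_jp_j$ and $\mathbf S=\sum_{t=1}^3\mathbf x_t\mathbf x_t^\top$. Draw an index $J$ from the posterior, independently of $\mathbf\Sigma$ given $\mathbf X$. Define

$$\widetilde{\mathbf\Sigma}=c\,\mathbf\Sigma_J,\qquad c=\operatorname{tr}(\mathbf\Sigma_J^{-1}\mathbf S)\,\frac{p_J(\mathbf X)}{q(\mathbf X)}.$$

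The posterior probability of $j$ is $w_jp_j/q$, so the likelihood ratio cancels:

$$\mathbb E\operatorname{tr}(\widetilde{\mathbf\Sigma}^{-1}\mathbf\Sigma)=\sum_jw_j\,\mathbb E\,\frac{\operatorname{tr}(\mathbf\Sigma_j^{-1}\mathbf\Sigma)}{\operatorname{tr}(\mathbf\Sigma_j^{-1}\mathbf S)}\le1.$$

For the inequality, condition on $\mathbf\Sigma$. The reciprocal of each fraction is a convex combination of $\chi^2_3$ variables. Now use the convexity of $1/x$ and $\mathbb E[1/\chi_3^2]=1$.

The pairs $(\mathbf\Sigma_J,\mathbf X)$ and $(\mathbf\Sigma,\mathbf X)$ have the same law. Hence $\mathbb E\log\det\mathbf\Sigma_J=\mathbb E\log\det\mathbf\Sigma$, and

$$\mathbb E\log c=\mathbb E\log\chi^2_{3d}+I(\mathbf\Sigma;\mathbf X)\le\log(3d)+I(\mathbf\Sigma;\mathbf X).$$

Knowing $J$ does not change the posterior mean, so Lemma 9(a) gives

$$\rho_3\le\mathbb E\,\ell(\mathbf\Sigma,\widetilde{\mathbf\Sigma})\le\frac d2\left(\log(3d)+I(\mathbf\Sigma;\mathbf X)\right).$$

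Apply this bound with the posterior after $m$ observations as the prior, and average. By the chain rule and Lemma 9(b), the information term becomes $\iota_m+\iota_{m+1}+\iota_{m+2}\le3\iota_m$. ∎

**Lemma 11.** *The maximum of (3) is attained. If $g\le0$ on the simplex, then $R_j(\mathbf w^*)\le f_j$ for every $j$.*

*Proof:* The matrix (2) is continuous in $\mathbf w$ and lies in the convex hull of the model, a compact set of positive definite matrices. By dominated convergence, each $R_j$ is continuous. So the maximum is attained.

Fix $j$, and put $\mathbf w^u=(1-u)\mathbf w^*+u\mathbf e_j$ for $u\in(0,1)$. Under the prior $\mathbf w^*$, the estimator $\widehat{\mathbf\Sigma}_{\mathbf w^u}$ is no better than the posterior mean. Therefore

$$g(\mathbf w^*)\ge g(\mathbf w^u)\ge(1-u)g(\mathbf w^*)+u\left(R_j(\mathbf w^u)-f_j\right).$$

Thus $R_j(\mathbf w^u)-f_j\le g(\mathbf w^*)\le0$. Let $u\to0$. ∎

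**Lemma 12.** *Let $0<\alpha<\beta<\infty$ and $n\ge2$. There is a finite weighted list $(\mathbf\Gamma_j,\pi_j)$, with $\sum_j\pi_j\le1$ and depending only on $n,d,\alpha,\beta$, with the following property.*

*Let $\mathbf\Sigma=\mathbf L+\mathbf D\in\mathcal E$ be as in Assumption 2, and let $G\subseteq\{1,\dots,d\}$. Suppose that every linearly independent set of rows of $\mathbf L_{GG}$ has at most $\nu$ nonzero entries in total. Then some $j$ satisfies*

$$\ell(\mathbf\Sigma,\mathbf\Gamma_j)\le\frac{d-|G|}2\log\kappa+\frac1{2n},\qquad\log\frac1{\pi_j}\lesssim(d+\nu)\log(dn\kappa).$$

*The same bounds hold with $|G|=d$ whenever $\mathbf\Sigma\in\mathcal E$ and $\mathbf\Sigma^{-1}$ has at most $\nu$ nonzero entries.*

*Proof:* For $\mathbf A,\mathbf B\succeq\alpha\mathbf I$,

$$\ell(\mathbf A,\mathbf B)+\ell(\mathbf B,\mathbf A)=\tfrac12\operatorname{tr}\left[\mathbf B^{-1}(\mathbf A-\mathbf B)\mathbf A^{-1}(\mathbf A-\mathbf B)\right]\le\frac{\|\mathbf A-\mathbf B\|_F^2}{2\alpha^2}.\tag{4}$$

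We use the maximal-volume principle [20]. Write $\mathbf L_{GG}$ as the Gram matrix of a family of vectors. Among these vectors, choose a basis of their span with maximal volume, indexed by $B\subseteq G$. By Cramer's rule, all the vectors have coefficients in $[-1,1]$ in this basis. With $\mathbf Z$ the coefficient matrix, $\mathbf N=\mathbf L_{BB}$ and $\mathbf R=\mathbf L_{BG}$, we have

$$\mathbf R=\mathbf N\mathbf Z,\qquad\mathbf L_{GG}=\mathbf Z^\top\mathbf N\mathbf Z.$$

Set $\eta=\alpha/(4d^3\sqrt n)$. Define the *code* to consist of $G$, $B$, and the entries of $\mathbf R$ and of the diagonal of $\mathbf D$, each rounded to the nearest multiple of $\eta$. For every code that occurs, fix one representative $\mathbf\Sigma'=\mathbf L'+\mathbf D'$. Add to the list the block diagonal matrix $\mathbf\Gamma$ equal to $\mathbf\Sigma'_{GG}$ on $G$ and to $\beta\mathbf I$ on its complement.

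If $\mathbf\Sigma$ and $\mathbf\Sigma'$ have the same code, then

$$\mathbf L_{GG}-\mathbf L'_{GG}=(\mathbf R-\mathbf R')^\top\mathbf Z+\mathbf Z'^\top(\mathbf N'-\mathbf N)\mathbf Z+\mathbf Z'^\top(\mathbf R-\mathbf R').$$

The entries of this matrix are at most $3d^2\eta$ in absolute value. Hence $\|\mathbf\Sigma_{GG}-\mathbf\Sigma'_{GG}\|_F\le4d^3\eta=\alpha/\sqrt n$. The Schur complement of $\mathbf\Sigma_{GG}$ in $\mathbf\Sigma$ is at least $\alpha\mathbf I$, and every $\Sigma_{ii}\le\beta$. By (1) and (4),

$$\ell(\mathbf\Sigma,\mathbf\Gamma)\le\ell(\mathbf\Sigma_{GG},\mathbf\Sigma'_{GG})+\frac{d-|G|}2\log\kappa\le\frac1{2n}+\frac{d-|G|}2\log\kappa.$$

All entries being rounded lie in $[-\beta,\beta]$. With $Q=2d^2(2\beta/\eta+1)$, there are at most $4^dQ^v$ codes with $v$ nonzero rounded entries. Give each such code the weight $4^{-d-1}(2Q)^{-v}$. These weights sum to at most $1/2$. The bound on $\log(1/\pi_j)$ follows from $v\le d+\nu$ and $\log Q\lesssim\log(dn\kappa)$.

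For a sparse inverse, take as the code the rounded entries of $\alpha\beta\mathbf\Sigma^{-1}$, and list one representative $\mathbf\Sigma'$ per code with the same weights. The map $\mathbf\Sigma\mapsto\alpha\beta\mathbf\Sigma^{-1}$ preserves both $\mathcal E$ and the left side of (4). Thus $\ell(\mathbf\Sigma,\mathbf\Sigma')\le1/(2n)$, and the combined list has total weight at most one. ∎

### C. Proof of Theorem 3

It suffices to prove the case $t=0$. The general case follows by applying it to the posterior after $t$ observations and averaging.

All three quantities are invariant under invertible linear changes of the variables, so we may assume $\mathbb E\mathbf\Sigma=\mathbf I$. Let $\mathbf x$ be one observation, let $p$ be its marginal density, and put $\overline{\mathbf\Sigma}(\mathbf x)=\mathbb E[\mathbf\Sigma\mid\mathbf x]$. Lemma 9 gives

$$\rho_0=-\tfrac12\mathbb E\log\det\mathbf\Sigma,\qquad\mathbb E\log\det\overline{\mathbf\Sigma}(\mathbf x)=2(\rho_1-\rho_0),\tag{5}$$

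and

$$\mathrm{Ent}(p)=\iota_0+\mathrm{Ent}(\mathbf x\mid\mathbf\Sigma)=\iota_0+\mathrm{Ent}(\phi_{\mathbf I})-\rho_0.$$

Take $T$ and $\mathbf H$ from Lemma 8. Both $\log p(\mathbf x)$ and $\log\phi_{\mathbf I}(T(\mathbf x))$ are integrable, because $p$ is a finite Gaussian mixture and $T(\mathbf x)$ is standard normal. Taking logarithms in Lemma 8 yields

$$\mathbb E\log\det\mathbf H(\mathbf x)=\mathrm{Ent}(\phi_{\mathbf I})-\mathrm{Ent}(p)=\rho_0-\iota_0.\tag{6}$$

Next we integrate by parts within each component of the mixture. Fix $\mathbf A$ in the support of the prior. Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals one near the origin, and put $\chi_R(\mathbf x)=\chi(\mathbf x/R)$. The singular part of the Hessian of $\psi$ is positive semi-definite, and $\mathbf A\nabla\phi_{\mathbf A}=-\mathbf x\phi_{\mathbf A}$. Therefore

$$\begin{aligned}\int\chi_R\operatorname{tr}(\mathbf A\mathbf H)\,\phi_{\mathbf A}&\le-\int\langle\mathbf A\nabla(\chi_R\phi_{\mathbf A}),T\rangle\\&=\int\chi_R\langle\mathbf x,T\rangle\,\phi_{\mathbf A}-\int\langle\mathbf A\nabla\chi_R,T\rangle\,\phi_{\mathbf A}.\end{aligned}$$

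Since $\phi_{\mathbf A}$ is at most a constant multiple of $p$, the map $T$ is square integrable under $\phi_{\mathbf A}$. Let $R\to\infty$, using Fatou's lemma on the left and dominated convergence on the right. Averaging over the prior then gives

$$\mathbb E\operatorname{tr}\left(\overline{\mathbf\Sigma}(\mathbf x)\mathbf H(\mathbf x)\right)=\mathbb E\operatorname{tr}(\mathbf\Sigma\mathbf H(\mathbf x))\le\mathbb E\langle\mathbf x,T(\mathbf x)\rangle\le d.\tag{7}$$

The last step is the Cauchy–Schwarz inequality, as $\mathbb E\|\mathbf x\|^2=\mathbb E\|T(\mathbf x)\|^2=d$.

Both $\overline{\mathbf\Sigma}$ and $\mathbf H$ are positive definite almost everywhere, so their product has positive eigenvalues. Hence

$$\log\det\overline{\mathbf\Sigma}+\log\det\mathbf H\le\operatorname{tr}(\overline{\mathbf\Sigma}\mathbf H)-d.$$

Taking expectations and using (5)–(7), we obtain $2(\rho_1-\rho_0)+\rho_0-\iota_0\le0$. That is, $\rho_1\le(\rho_0+\iota_0)/2$. ∎

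### D. Proof of Theorem 4

Put $n=m+h$, $f=(1+\varepsilon)\delta+\varepsilon$ and $\Theta=\{\mathbf\Sigma\in\mathcal E\mid f(\mathbf\Sigma)<\infty\}$. We may assume that $\Theta$ is nonempty.

*Finite models.* Consider any finitely supported prior on $\Theta$. By Theorem 3 and Lemma 9(b), $\rho_{t+1}\le(\rho_t+\iota_m)/2$ for all $t\ge m$. Iterate this $h-3$ times, starting at $t=m+3$. Since $2^{-(h-3)}\le\varepsilon/(2d^2)$, Lemma 10 gives

$$\rho_n\le\iota_m+\frac{\varepsilon}{4d}\left(\log(3d)+3\iota_m\right)\le(1+\varepsilon)\iota_m+\varepsilon.$$

By definition, $\iota_m\le\mathbb E\,\delta(\mathbf\Sigma)$, so $\rho_n\le\mathbb Ef(\mathbf\Sigma)$. Thus $g\le0$ for every finite model in $\Theta$ with targets $f_j=f(\mathbf\Sigma_j)$. By Lemma 11, Algorithm 1 has risk at most $f$ at every member of that model.

*The whole of $\Theta$.* Represent an estimator by $\mathbf U=\widehat{\mathbf\Sigma}^{-1/2}$. In this variable the loss is

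$$\tfrac12\left[\operatorname{tr}(\mathbf U\mathbf\Sigma\mathbf U)-\log\det\mathbf\Sigma-d\right]-\log\det\mathbf U,$$

with the value $+\infty$ at singular $\mathbf U$. It is nonnegative, convex and lower semicontinuous on the positive semi-definite cone.

Fix $\mathbf\Sigma_0\in\Theta$. Let $\mathcal H$ be the Hilbert space of symmetric-matrix-valued functions of the data that are square integrable under $\mathbf\Sigma_0$. For $\mathbf\Sigma\in\Theta$, let $\mathcal U_{\mathbf\Sigma}\subset\mathcal H$ consist of those $\mathbf U$ whose eigenvalues lie between $\beta^{-1/2}$ and $\alpha^{-1/2}$ almost everywhere and whose risk at $\mathbf\Sigma$ is at most $f(\mathbf\Sigma)$. Here $\infty^{-1/2}=0$ and $0^{-1/2}=\infty$.

Each $\mathcal U_{\mathbf\Sigma}$ is convex. It is also closed: a convergent sequence in $\mathcal H$ has an almost everywhere convergent subsequence, all the Gaussian laws have the same null sets, and Fatou's lemma applies. Hence each $\mathcal U_{\mathbf\Sigma}$ is weakly closed.

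The loss at $\mathbf\Sigma_0$ is at least $\frac14\operatorname{tr}(\mathbf U\mathbf\Sigma_0\mathbf U)-d/2$. So $\mathcal U_{\mathbf\Sigma_0}$ is bounded, and therefore weakly compact.

The output of Algorithm 1 lies in $\mathcal E$ and corresponds to a bounded $\mathbf U$. By the first part of the proof, every finite collection of the sets $\mathcal U_{\mathbf\Sigma}$ has a common point. Compactness gives a point $\mathbf U$ common to all of them. Its risk at $\mathbf\Sigma_0$ is finite, so it is nonsingular almost everywhere. After a modification on a null set, $\widehat{\mathbf\Sigma}=\mathbf U^{-2}$ is the required estimator. ∎

### E. Proof of Corollary 5

We use the progressive mixture of [6]–[8]. Normalizing the weights only increases them, so assume that they sum to one. Put $m=n-h$. Let $q_t$ be the predictive density after $t$ observations under the prior $\pi$ on the list, and set $\widehat p=(m+1)^{-1}\sum_{t=0}^mq_t$. By convexity and the chain rule, for every $j$,

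$$\delta(\mathbf\Sigma^*)\le\frac1{m+1}\mathrm{KL}\Big(\phi_{\mathbf\Sigma^*}^{\otimes(m+1)}\,\Big\|\,\sum_i\pi_i\phi_{\mathbf\Gamma_i}^{\otimes(m+1)}\Big)\le\ell(\mathbf\Sigma^*,\mathbf\Gamma_j)+\frac{\log(1/\pi_j)}{m+1}.$$

Now apply Theorem 4. ∎

### F. Proof of Corollary 6

Take $\varepsilon=1/n$, so that $h\le n/2$. Apply Corollary 5 to the list in Lemma 12. For every $G$ and $\nu$ allowed in that lemma,

$$\mathcal R\lesssim(d-|G|)\log\kappa+\frac{d+\nu}n\log(dn\kappa).\tag{8}$$

For (a), note that $s\ge d$. Take $|G|=d$ and $\nu=s$, using $\mathbf L=\mathbf\Sigma^*-\alpha\mathbf I$ or the last statement of Lemma 12.

For (b), take $|G|=d$. An independent set of rows contains at most $r_b$ rows from block $b$, so $\nu=\sum_bd_br_b$ is allowed.

For (c), the conditions $rs\ge d^2$ and $r\le d$ imply $s\ge d$ and $d/n\le\sqrt{rs/n}$. Taking $G=\emptyset$ gives the first term of the minimum. Taking $|G|=d$ and $\nu=s$ gives the second. For the third, let $G$ index the rows of $\mathbf L$ with at most $k=\sqrt{sn/r}$ nonzero entries. Then $d-|G|\le s/k=\sqrt{rs/n}$, and $\nu=rk=n\sqrt{rs/n}$ is allowed. Substitute these values in (8). ∎

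### G. Proof of Theorem 7

Set $u=2n+2$, $q=\lfloor r/(8u)\rfloor$ and

$$k=\left\lfloor\min\left\{\frac d{2q},\frac s{6qu},\sqrt{\frac s{2q}}\right\}\right\rfloor.$$

Since $8u\le r\le d\le s$, both $q$ and $k$ are at least one. Using $q\ge r/(16u)$ and $u\le4n$, we get

$$qk\ge\frac1{48}\min\left\{d,\frac sn,\sqrt{\frac{rs}n}\right\}.\tag{9}$$

*The prior.* Put $a=(\beta-\alpha)/2\ge\beta/4$ and $\mathbf D=\alpha\mathbf I$. Let $\mathbf L$ be block diagonal, padded with zeros, with $q$ independent blocks of the form

$$a\begin{pmatrix}\mathbf I_u&\mathbf W^\top\\\mathbf W&\mathbf W\mathbf W^\top\end{pmatrix}.$$

The $k$ rows $\mathbf W_i$ of $\mathbf W$ are independent and uniform on the sphere of radius $k^{-1/2}$ in $\mathbb R^u$.

The blocks use $q(u+k)\le d$ variables, have total rank $qu\le r$, and contain at most $q(3ku+k^2)\le s$ nonzero entries. Since $\|\mathbf W\|_F=1$, we have $\mathbf L\preceq2a\mathbf I$. Hence $\mathbf\Sigma=\mathbf L+\alpha\mathbf I\in\mathcal C(s,r)$. This prior has compact support in the positive definite cone, so the proof of Lemma 9(a) applies unchanged.

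*The Bayes risk.* Within one block, observation $t$ can be written as $\sqrt a\,(\mathbf y_t,\mathbf W\mathbf y_t)+\sqrt\alpha\,\mathbf z_t$, where $\mathbf y_t$ and $\mathbf z_t$ are independent standard normal vectors. Reveal all $\mathbf y_t$, $\mathbf W\mathbf y_t$ and $\mathbf z_t$. This can only reduce the Bayes risk.

Let $\mathbf P$ be the projection onto the span of $\mathbf y_1,\dots,\mathbf y_n$. The revealed data determine $\mathbf W\mathbf P$. Given these data, the vectors $\mathbf W_i(\mathbf I-\mathbf P)$ are independent and symmetric, with known squared lengths $\Delta_i$. With $\mathbf\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_k)$, the posterior mean of the covariance block is

$$\alpha\mathbf I+a\begin{pmatrix}\mathbf I_u&\mathbf P\mathbf W^\top\\\mathbf W\mathbf P&\mathbf W\mathbf P\mathbf W^\top+\mathbf\Delta\end{pmatrix}.$$

This matrix and the true block share the upper left corner $(a+\alpha)\mathbf I_u$. Their respective Schur complements satisfy

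$$\alpha\mathbf I+\frac{a\alpha}{a+\alpha}\mathbf W\mathbf P\mathbf W^\top+a\mathbf\Delta\succeq a\mathbf\Delta,\qquad\alpha\mathbf I+\frac{a\alpha}{a+\alpha}\mathbf W\mathbf W^\top\preceq2\alpha\mathbf I.$$

The variable $k\Delta_i$ has the $\mathrm{Beta}((u-n)/2,n/2)$ distribution, so

$$\mathbb E\frac1{\Delta_i}=\frac{k(u-2)}{u-n-2}=2k.$$

By Jensen's inequality, $\mathbb E\log\Delta_i\ge-\log(2k)$. Lemma 9(a) now bounds the Bayes risk below by

$$\frac{qk}2\log\frac{a}{4k\alpha}\ge\frac{qk}2\log\frac\kappa{16d}\ge\frac{qk}8\log\kappa,$$

where the last step uses $\kappa\ge d^2$ and $d\ge256$. Together with (9), this proves the lower bound.

Finally, $dn\le d^2\le\kappa$ gives $\log(dn\kappa)\le2\log\kappa$. Under the additional condition on $n$, Corollary 6(c) supplies the matching upper bound. ∎
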